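# Capacitated stochastic inventory planning on branching scenario trees in O(N log* N) expected time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Ahmed solved the uncapacitated single-item inventory problem with linear costs on a complete scenario tree with $N$ nodes. Their primal algorithm takes $O(N^2)$ time and their dual algorithm takes $O(N\log N\log\log N)$ time. Network flow methods give $O(N\log N)$. We go below this bound for a larger model, with production capacities, storage limits, backlogging, and convex piecewise linear costs having a bounded number of pieces. Suppose that all scenarios have the same length and every non-leaf node has at least two children. Then exact primal and dual optima can be found in $O(N\log^*N)$ expected time, or in $O(N\log\log N)$ deterministic time, counting arithmetic operations at unit cost. On an arbitrary tree with $T$ stages, both bounds increase by $O(N\log T)$.

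## 1 Introduction

We study the scenario tree version of the single-item planning problem

$$\begin{array}{lll}\min & \sum_{n=1}^T \big(G_n(x_n)+F_n(I_n)\big) & \\ \text{s.t.} & I_{n-1}+x_n=I_n+\delta_n & n=1,\dots,T\\ & I_0=0. &\end{array}\tag{1}$$

Here $x_n$ is production, $I_n$ is net inventory and $\delta_n$ is demand. Each cost $G_n$, $F_n$ is convex and piecewise linear on a nonempty closed interval, possibly unbounded, and is $+\infty$ outside it. Each has at most $\kappa$ pieces, where $\kappa\ge1$ is fixed. This covers production capacities, overtime, storage limits and backlogging, but not setup costs.

Huang and Ahmed [9] treat linear costs, with $x_n,I_n\ge0$ as the only bounds. For complete scenario trees with $N$ nodes, they obtain a primal optimum in $O(N^2)$ time and a dual optimum in $O(N\log N\log\log N)$ time. Taghavi and Huang [13] prove the same bounds for a variant with a spot market.

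The best published bound we know is $O(N\log N)$, both for the model of [9] and for ours. The dual is a minimum cost flow problem on a series-parallel network, so the algorithm of Booth and Tarjan [3] applies. The same bound is known for related quadratic problems on trees [1, 8] and for deterministic capacitated lot-sizing with linear costs [2]. Kolmogorov, Pock and Rolínek [10] consider total variation costs on the arcs, without capacities. For piecewise linear node costs they obtain $O(N\log N)$ on trees and $O(N\log\log N)$ on paths.

Call a scenario tree *branching* if all its leaves are in the last stage and every other node has at least two children. The complete trees of [9] are branching. On such trees we solve the capacitated problem and its dual in $O(N\log^*N)$ expected time, where $\log^*$ is the iterated logarithm. The output is always exact, and the expectation is only over the algorithm's random choices. A deterministic version takes $O(N\log\log N)$ time. On an arbitrary tree, both bounds acquire an additive term $O(N\log H)$, where $H\le T$ is defined in Section 2. Theorem 4.8 gives the full statement.

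The algorithm runs many one-dimensional searches at once. A comparison lemma shows that the pending question of at least one search can always be answered from a linearized problem. The lemma is a proximity statement of a kind familiar in lattice programming and discrete convex analysis [12, 14]. We also use simultaneous search in sorted arrays [7], pruning [11], random pivots [5], and nested decompositions of a tree into small pieces [6].

## 2 Stochastic Programming Formulation

We use the notation of [9]. The scenario tree is $\mathcal T=\{1,\dots,N\}$. Node $n$ has parent $a(n)$, subtree $\mathcal T(n)$ and probability $q_n>0$. Its cumulative demand $d_n$ is the sum of the demands on the path from the root to $n$. An auxiliary node $0$ is the parent of the root. The problem is

$$\begin{array}{lll}\min & \sum_{n\in\mathcal T} q_n\big(G_n(x_n)+F_n(I_n)\big) & \\ \text{s.t.} & I_{a(n)}+x_n=I_n+\delta_n & \forall\, n\in\mathcal T\\ & I_0=0. &\end{array}\tag{2}$$

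Put $y_n=I_n+d_n$, $g_n=q_nG_n$ and $f_n(z)=q_nF_n(z-d_n)$. In $O(N)$ time this turns (2) into

$$\min\Big\{\sum_{n\in\mathcal T}\big(g_n(x_n)+f_n(y_n)\big):\ x_n=y_n-y_{a(n)}\ \ \forall\,n\in\mathcal T,\quad y_0=0\Big\}.\tag{3}$$

Write $\Pi_n=\sum_{m\in\mathcal T(n)}\pi_m$. The dual of (3) maximizes $-\sum_n\big(f_n^*(-\pi_n)+g_n^*(\Pi_n)\big)$, where $*$ denotes the convex conjugate. By linear programming duality, $y$ and $\pi$ are both optimal if and only if

$$-\pi_n\in\partial f_n(y_n),\qquad \Pi_n\in\partial g_n(x_n)\qquad\forall\,n\in\mathcal T.\tag{4}$$

The primal and dual programs of [9] are the case in which $g_n(x)=c_nx$ on $[0,\infty)$ and $f_n=0$ on $[d_n,\infty)$.

Let $h_n$ be the number of nodes on a longest downward path from $n$. Define $H$ as the least positive integer such that

$$h_n\le H\lfloor\log_2(|\mathcal T(n)|+1)\rfloor\qquad\forall\,n\in\mathcal T.$$

Every tree has $H\le T$. A branching tree has $|\mathcal T(n)|\ge2^{h_n}-1$, and hence $H=1$.

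We charge unit cost for arithmetic operations, comparisons, and drawing a uniform random integer from a range of polynomial size. Once (3) is formed, the cost and demand data are only added, subtracted and compared. Hidden constants may depend on $\kappa$, and we assume $N\ge4$.

### A normal form

The algorithms work with problems of the form

$$\min\Big\{\sum_n f_n(y_n):\ 0\le x_n:=y_n-y_{a(n)}\le u_n\ \ \forall\,n\ne0,\quad y_0=\theta\Big\}.\tag{5}$$

The tree is rooted at $0$, each $u_n\ge0$ is finite, and each $f_n$ is finite, convex and piecewise linear on $\mathbb R$. *Arc $n$* is the arc from $a(n)$ to $n$.

**Lemma 2.1** *In $O(N)$ time one can construct a problem (5) with $\theta=0$, $O(N)$ nodes, $O(1)$ breakpoints per node, and $h_n\le\kappa H\log_2(|\mathcal T(n)|+1)$ for all $n\neq0$. If (3) has an optimal solution, then every optimal solution of the new problem yields one in $O(N)$ time.*

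*Proof.* Let $U$ be the sum of the absolute values of all breakpoints in (3), including finite domain endpoints. Let $M$ be the corresponding sum for the slopes.

Suppose (3) has an optimum. For a fixed optimal $\pi$, (4) is a totally unimodular system in $y$ whose finite bounds are breakpoints. For a fixed optimal $y$, it is a totally unimodular system in $\pi$ whose finite bounds are slopes, up to sign. Taking basic solutions gives an optimal pair with $|y_n|\le U$ and $|\pi_n|\le M$ for all $n$.

Restrict each $g_n$ to $[-2U,2U]$. Extend each $f_n$ continuously beyond its domain, with slope $-M-1$ on the left and $M+1$ on the right. The pair above still satisfies (4), so the optimal value is unchanged. Every optimum of the modified problem satisfies (4) with this same $\pi$. Since $|\pi_n|\le M$, it lies in the original domains, and so it solves (3).

Now let $g_n$ have domain starting at $l_n$ and pieces of lengths $u^1,\dots,u^j$. A one-point domain counts as one piece of length zero. Translate the variables along the tree to make all $l_n$ zero. Replace arc $n$ by a path of $j$ arcs with capacities $u^i$, whose unit costs are the slopes of $g_n$. By convexity this is an equivalent problem. Finally, move each linear arc cost into the costs of its two end nodes.

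Each node on the path replacing arc $n$ has height at most $\kappa h_n$ and a subtree with at least $|\mathcal T(n)|$ nodes. This gives the height bound. $\square$

For (5), let $V_n(z)$ be the optimal cost of $\mathcal T(n)$ when $y_n=z$. Then

$$V_n=f_n+\sum_{m:\,a(m)=n}Q_m,\qquad Q_m(z)=\min_{z\le z'\le z+u_m}V_m(z').$$

These functions are finite, convex and piecewise linear. Superscripts $-$ and $+$ will denote left and right derivatives. The *base-stock level* of $n$ is $b_n=\inf\{z:V_n^+(z)\ge0\}\in[-\infty,\infty]$, so that

$$V_n^+(z)<0\iff z<b_n,\qquad V_n^-(z)<0\iff z\le b_n.\tag{6}$$

An optimal solution $y(\theta)$ is given by $y_0=\theta$ and

$$y_n=\operatorname{median}\{y_{a(n)},\ b_n,\ y_{a(n)}+u_n\}.\tag{7}$$

By induction down the tree, $y(\theta)$ is componentwise at most every other optimal solution. We call it the *least solution*. Formula (7) shows that $y_n(\cdot)$ is continuous, nondecreasing and onto $\mathbb R$, and that $x_n(\cdot)$ is nonincreasing. It also gives

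$$Q_n^\pm(z)=\max\{V_n^\pm(z),0\}+\min\{V_n^\pm(z+u_n),0\}.\tag{8}$$

## 3 Algorithms

A *list* is a finite convex piecewise linear function with $\ell\ge1$ breakpoints. It is represented, up to an additive constant, by a range in a sorted array of breakpoints and slopes, together with a horizontal offset. Its *weight* is $\lceil\sqrt\ell\,\rceil$. Copying a list copies only this description.

An *instance* is a problem (5), with $\theta$ unspecified, in which each $f_n$ is a linear function plus a sum of lists, and each arc has a positive integer weight $\omega_n$. Its *mass* $W$ is the total weight of its arcs and lists. Its *value function* is $V_0$.

Fix an integer $\gamma\ge64$. An instance is *shallow* if $h_n\le\gamma\log_2(1+\omega_n)$ for every arc $n$. Its depth is then at most $\gamma\log_2(1+W)$. Shallowness is preserved by passing to subtrees, deleting subtrees and contracting arcs.

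Given $y=y(\theta)$, two further computations take $O(W+1)$ time.

First, we can find all $V_n^\pm(y_n)$ in one upward pass, using binary search in the lists. Indeed, at $z=y_{a(n)}$ the first summand of (8) vanishes unless $x_n=0$, and the second vanishes unless $x_n=u_n$.

Second, we can find $y(\theta\pm\varepsilon)$ symbolically for small $\varepsilon>0$. By (6) and (7), $y_n$ follows a small increase of $y_{a(n)}$ if $x_n=0$ or $V_n^+(y_n)<0$. It follows a small decrease if $x_n=u_n$ or $V_n^-(y_n)\ge0$. Otherwise it does not move.

### The Primal Algorithm

The algorithm rests on the following comparison. Consider the constraints of (5), and an objective consisting of a linear function plus convex *terms* $\varphi_i(y_{n(i)})$. The terms may take the value $+\infty$.

**Lemma 3.1** *Suppose this problem has a least optimal solution $y$. For each $i$, choose a point $m_i$ and a subgradient $p_i\in\partial\varphi_i(m_i)$. Let $Y$ be the least solution after each $\varphi_i(z)$ is replaced by $p_iz$, and define the deviations $e_i=m_i-Y_{n(i)}$.*

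*(a) If $e_i=\max_je_j\ge0$, then $y_{n(i)}\le m_i$.*

*(b) If $e_i=\min_je_j\le0$, then $y_{n(i)}\ge m_i$.*

*Proof.* Write the objective as $A(y)+\sum_j\psi_j(y_{n(j)})$, where $A$ is linear and $\psi_j(z)=\varphi_j(z)-p_jz$. Each $\psi_j$ is nonincreasing up to $m_j$ and nondecreasing afterwards.

The arc constraints are preserved by the componentwise operations $\wedge$ and $\vee$, and by adding a constant to all coordinates. Hence $w=Y+e_i\mathbf 1$ is the least minimizer of $A$ with root value $\theta+e_i$. Also $A(y\wedge w)+A(y\vee w)=A(y)+A(w)$.

In case (a), $y\vee w$ has root value $\theta+e_i$. Thus $A(y\vee w)\ge A(w)$, and $A(y\wedge w)\le A(y)$. Since $w_{n(j)}\ge m_j$ for all $j$, replacing $y$ by $y\wedge w$ increases no $\psi_j$. So $y\wedge w$ is optimal with root value $\theta$. As $y$ is least, $y\le w$.

In case (b), $y\wedge w$ has root value $\theta+e_i$. If $y\wedge w\ne w$, then $A(y\wedge w)>A(w)$, because $w$ is the least minimizer. Thus $A(y\vee w)<A(y)$. Since $w_{n(j)}\le m_j$ for all $j$, replacing $y$ by $y\vee w$ increases no $\psi_j$. This contradicts optimality, so $y\ge w$.

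In both cases $w_{n(i)}=m_i$. $\square$

The vector $Y$ is easy to compute. Let $P_n$ be the sum of all slopes in $\mathcal T(n)$ in the linearized problem. Then

$$Y_n-Y_{a(n)}=\begin{cases}u_n&\text{if }P_n<0,\\0&\text{otherwise.}\end{cases}\tag{9}$$

**Skeleton and bundles.** For a shallow instance of mass $W$, put

$$L=\lceil\log_2(W+2)\rceil,\qquad K=\begin{cases}\gamma^2L^4&\text{if }W>\gamma^7,\\0&\text{otherwise.}\end{cases}\tag{10}$$

The *branch* of $n$ consists of arc $n$ and $\mathcal T(n)$. The *skeleton* consists of the root and all nodes whose branch has mass greater than $K$.

At a skeleton node $n$, each list of weight greater than $K$ is a term by itself. The remaining lists at $n$, and the branches of the non-skeleton children of $n$, each have mass at most $K$. Pack them greedily into nonempty *bundles* of mass at most $2K$, so that at most one bundle at $n$ has mass at most $K$. A bundle is an instance rooted at a copy of $n$, with no linear cost at that copy. Its value function is a term at $n$.

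Replacing bundles by their value functions does not change $V_n$ at skeleton nodes. Thus $y(\theta)$ restricts to the least solution of the skeleton problem. If $K=0$, there are no bundles.

**Searches.** Each term $\varphi$ at a node $n\ne0$ runs a search for the unknown number $z^*=y_n(\theta)$. The search issues *probes* $(t,\sigma)$, with $\sigma\in\{-,+\}$, and supplies the slope $p=\varphi^\sigma(t)$ with each probe. The probe $(t,+)$ asks whether $z^*\le t$. The probe $(t,-)$ asks whether $z^*<t$. Two probes therefore compare $z^*$ with $t$.

A search ends in one of two ways. Either it finds $z^*$, or it finds that $\varphi$ is affine near $z^*$ and reports the slope. There are three kinds of terms.

* A list uses binary search on its breakpoints.
* A bundle uses Algorithm 2 below.
* An *interval term* is zero on $[l,l']$ and $+\infty$ elsewhere. If $l=l'$, it reports $z^*=l$ at once. Otherwise it issues $(l,+)$ and $(l',-)$, both with slope $0$. It finds that $z^*$ is an endpoint, or it reports slope $0$.

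A term is *active* while it has a pending probe. We apply Lemma 3.1 with $m=t+\sigma\eta$, where $\eta>0$ is sufficiently small. Deviations are thus compared lexicographically as pairs $(t-Y_n,\sigma)$, and no deviation is zero.

During Algorithm 1, some skeleton nodes are *fixed* at known values. The others form connected *components*. Each component is treated as a separate problem, whose root is the fixed parent of its top node.

**Algorithm 1** $\mathrm{Solve}(\mathcal I,\theta)$

1. Form the skeleton and its terms. Fix $y_0=\theta$, and start the searches at all other skeleton nodes.
2. While a component remains, choose one and do the following.
   * If it has no active term, fix all its nodes according to (9).
   * Otherwise, take a term of largest deviation if that deviation is positive, and a term of smallest deviation if not. Answer its probe by Lemma 3.1, and let its search continue.
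   * Whenever a search reports a slope, replace its term by a linear function with that slope.
   * Whenever a search at $n$ finds $z^*$, fix $y_n=z^*$ and abandon all searches at $n$. If $a(n)$ is not fixed, give it the interval term $[z^*-u_n,z^*]$ and start that term's search.
3. For each original bundle $\mathcal B$, attached at $n$ say, call $\mathrm{Solve}(\mathcal B,y_n)$.
4. Return $y$.

### Searching a Bundle

The *items* of an instance are its arcs and the breakpoints of its lists. The weight of a list is shared equally among its breakpoints, so the item weights sum to $W$.

The *status* of a breakpoint $d$ at node $n$ is the sign of $y_n(\theta)-d$. The status of arc $n$ records which of the equations $x_n(\theta)=0$ and $x_n(\theta)=u_n$ hold. Write

$$\{\theta:y_n(\theta)=z\}=[\lambda_n^-(z),\lambda_n^+(z)].$$

Each item has two *event points*:

* for a breakpoint $d$ at $n$, they are $\lambda_n^-(d)$ and $\lambda_n^+(d)$;
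* for arc $n$, they are $\lambda_{a(n)}^+(\bar b_n-u_n)$ and $\lambda_{a(n)}^-(\bar b_n)$.

Here $\bar b_n=\operatorname{median}\{-R,b_n,R\}$. The number $R$ is $\sum_mu_m$ plus the largest absolute value of a breakpoint, if there is one.

Let $(\alpha,\beta)$ be a bounded open interval of root values. A node is *still* if $y_n(\alpha)=y_n(\beta)$, and *moving* otherwise. The root is moving, and the descendants of a still node are still. An item is *live* if its status at $\alpha+\varepsilon$ differs from its status at $\beta-\varepsilon$ for small $\varepsilon>0$. The *reduction* of the instance to $(\alpha,\beta)$ has three steps.

* **R1.** Consider each still node $n$ with a moving parent. If arc $n$ is not live, delete its branch. Otherwise, delete the proper descendants of $n$, and replace $f_n$ by a list with the single breakpoint $y_n$ and slopes $V_n^-(y_n)$, $V_n^+(y_n)$.
* **R2.** At each moving node, trim each list to its live breakpoints, extending the two adjacent pieces linearly. A list with no live breakpoint becomes linear, with the slope it has at $y_n(\alpha+\varepsilon)$.
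* **R3.** Contract each arc $n$ that is not live and enters a moving node. Do so by substituting $y_n=y_{a(n)}+x_n(\alpha)$.

**Algorithm 2** The search for a bundle $\mathcal B$ within $\mathrm{Solve}(\mathcal I,\theta)$

1. Work on a copy of $\mathcal B$. Set $\alpha=\theta-1$ and $\beta=\theta+1+\sum_mu_m$, where the sum is over the arcs of $\mathcal I$.
2. While $\mathcal B$ has positive mass, perform the following *round*.
   * Draw 255 items independently, with probabilities proportional to their weights. Compute their event points by Lemma 4.2.
   * Go through these points $t$, skipping any that lie outside the current $(\alpha,\beta)$. Obtain $V_0^\pm(t)$ from $\mathrm{Solve}(\mathcal B,t)$, and compare $z^*$ with $t$ by two probes. If $z^*=t$, report this and stop. Otherwise set $\alpha=t$ or $\beta=t$, keeping $z^*\in(\alpha,\beta)$.
   * Replace $\mathcal B$ by its reduction to $(\alpha,\beta)$.
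3. Now $\mathcal B$ is a single node with a linear cost. Report its slope.

### The Initial Instance

Start with the problem of Lemma 2.1 and an integer $r\ge2$, to be chosen in Theorem 4.8. If $r\ge N$, solve the problem by dynamic programming, as in Lemma 4.7.

Otherwise, call a node *big* if it is the root or $|\mathcal T(n)|>r$. At each big node, pack the branches of its non-big children into groups of at most $2r$ nodes, so that at most one group has at most $r$ nodes. Use dynamic programming to find the value function and all base-stock levels of each group. Replace the group by its value function, which is a list or is linear. Give each remaining arc the weight

$$\omega_n=\big\lceil\sqrt{|\mathcal T(n)|}\,\big\rceil,$$

with subtree sizes measured before the replacement.

Since $(1+\omega_n)^2\ge|\mathcal T(n)|+1$, the resulting instance $\mathcal I$ is shallow for $\gamma=\max\{64,2\kappa H\}$. Call $\mathrm{Solve}(\mathcal I,0)$, and complete the solution inside the groups by (7).

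### The Dual Algorithm

Let $y$ be the resulting vector for the original problem (3). Working upward, compute the intervals

$$J_n=\partial g_n(x_n)\cap\Big(-\partial f_n(y_n)+\sum_{m:\,a(m)=n}J_m\Big).$$

If one of them is empty, report that (3) has no optimal solution. Otherwise, choose $\Pi_n\in J_n$ at the root of $\mathcal T$. Working downward, split each $\Pi_n$ into a number $\pi_n\in-\partial f_n(y_n)$ and numbers $\Pi_m\in J_m$ for the children $m$ of $n$. Using partial sums of the intervals, both passes take $O(N)$ time.

## 4 Validity and complexity

### Proof of Validity

**Lemma 4.1** *Let $\Phi$ and $\Phi'$ be proper convex functions that differ by a constant in a neighborhood of $y$. If $y$ is the least minimizer of $\Phi$, then it is the least minimizer of $\Phi'$.*

*Proof.* The point $y$ minimizes $\Phi'$ locally, and hence globally. Let $y'$ be another minimizer of $\Phi'$. Points near $y$ on the segment from $y$ to $y'$ minimize $\Phi'$, and so they minimize $\Phi$. They are therefore at least $y$, which gives $y'\ge y$. $\square$

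For an instance of mass $W$, a *batch* is a collection of calls to Solve on shallow instances whose masses $W_j$ satisfy $\sum_j(W_j+1)\le W+1$, together with $O(W+1)$ other work.

**Lemma 4.2** *The status of an item is constant on every open interval that contains neither of its event points. In a shallow instance, the event points of one item can be computed with three batches.*

*Proof.* For a breakpoint, the first claim follows from the definition of $\lambda_n^\pm$.

Consider arc $n$. If $u_n=0$ or $b_n$ is infinite, its status never changes. Otherwise $b_n$ is a breakpoint of $V_n$. By (8), it equals a list breakpoint minus a sum of distinct capacities. Hence $|b_n|\le R$ and $\bar b_n=b_n$. By (7), $x_n=u_n$ exactly when $y_{a(n)}\le b_n-u_n$, and $x_n=0$ exactly when $y_{a(n)}\ge b_n$. This proves the first claim.

To find $\bar b_n$, take the branch of $n$, change the capacity of arc $n$ to $2R$, and solve with root value $-R$. By (7), the value at $n$ is $\bar b_n$. This is one batch.

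It remains to compute $\lambda_n^\sigma(z)$ in one batch. For $n=0$ it equals $z$. Otherwise, first find $v=V_n^\sigma(z)$ by solving $\mathcal T(n)$ with root value $z$. The parent values that (7) maps to $z$ form an interval. By (6), its left end (for $\sigma=-$) or right end (for $\sigma=+$) is

$$z'=\begin{cases}z-u_n&\text{if }v<0,\\ z&\text{otherwise.}\end{cases}$$

Thus $\lambda_n^\sigma(z)=\lambda_{a(n)}^\sigma(z')$. In both cases, (8) gives $Q_n^\sigma(z')=v$.

Now solve $\mathcal T(a(n))$, with the branch of $n$ removed, at root value $z'$. Adding its one-sided derivative to $v$ gives $V_{a(n)}^\sigma(z')$. We can therefore repeat the step until we reach the root. The instances solved are disjoint, and each one after the first is accounted for by an omitted arc of weight at least one. They form a batch. $\square$

**Lemma 4.3** *The reduction of a shallow instance to $(\alpha,\beta)$ is shallow and can be computed with two batches. On $(\alpha,\beta)$, its value function differs from the original one by a constant. If $Z$ is the total weight of the live items, the new mass is at most $\min\{W,\,4\sqrt{WZ}\}$.*

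*Proof.* Solving at $\alpha$ and $\beta$ gives the required derivatives, as well as $y(\alpha+\varepsilon)$ and $y(\beta-\varepsilon)$. At a moving node, the live breakpoints of a list are those in $[y_n(\alpha+\varepsilon),y_n(\beta-\varepsilon)]$. Two binary searches locate them. The contractions and changes of offset take one pass through the tree. Arcs keep their weights and heights do not increase, so the result is shallow.

By monotonicity of $y_n(\cdot)$ and $x_n(\cdot)$, an item that is not live has constant status on $(\alpha,\beta)$. Fix $\theta$ in this interval.

For R1, first replace the costs in $\mathcal T(n)$ by $V_n(y_n)$, which loses nothing. Since $n$ is still and its parent moves, $x_n$ is not constant. If arc $n$ is not live, it follows that $0<x_n<u_n$ throughout $(\alpha,\beta)$. Then $Q_n$ equals the constant $V_n(b_n)$ near $y_{a(n)}(\theta)$. If arc $n$ is live, the new $f_n$ agrees with $V_n$ near $y_n$, up to a constant.

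For R2, a breakpoint at a moving node cannot have status zero throughout $(\alpha,\beta)$. So $y_n(\theta)$ lies strictly between the discarded breakpoints on its left and those on its right. The trimmed list agrees with the old one near $y_n(\theta)$.

The additive constants above do not depend on $\theta$. By Lemma 4.1, the restriction of $y(\theta)$ remains optimal after R1 and R2.

For R3, the inequalities $0<x_n<u_n$ cannot hold throughout $(\alpha,\beta)$, since then $y_n=b_n$ would be still. Thus $x_n$ is constantly $0$ or constantly $u_n$. The contraction imposes an equation that $y(\theta)$ already satisfies, and so it preserves the optimal value.

It remains to bound the mass. If R1 creates a list at $n$, then $y_n=b_n$ is finite. Hence $V_n$ is not affine, and $\mathcal T(n)$ contained a list that has now been removed. The mass therefore does not increase.

Only live arcs survive, and each new list has weight one and belongs to a distinct live arc. These arcs and lists contribute at most $2Z$. Suppose an old list at a moving node has length $\ell_j$ and weight $w_j$, and keeps $\ell_j'$ breakpoints. By the Cauchy–Schwarz inequality,

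$$\sum_j\Big\lceil\sqrt{\ell_j'}\,\Big\rceil\le2\sum_jw_j\sqrt{\ell_j'/\ell_j}\le2\Big(\sum_jw_j\Big)^{1/2}\Big(\sum_jw_j\ell_j'/\ell_j\Big)^{1/2}\le2\sqrt{WZ}.$$

Since $Z\le W$, the total is at most $4\sqrt{WZ}$. $\square$

**Theorem 4.4** *On a shallow instance, every terminating run of $\mathrm{Solve}(\mathcal I,\theta)$ returns $y(\theta)$. The same holds if $K=0$ is used in place of (10). Consequently, the primal and dual algorithms return an optimal pair for (3) if one exists, and report that none exists otherwise.*

*Proof.* We use induction on the mass. If $K=0$, there are no recursive calls. If $K>0$, then $2K<W$. Indeed, for $L\le\gamma$ we have $2K\le2\gamma^6<\gamma^7<W$. For $L>\gamma\ge64$ we have $2K<2L^6<2^{L-1}-2<W$. By Lemmas 4.2 and 4.3, all recursive calls have mass at most $2K$, so their results are correct.

Suppose the probes of a bundle have so far been answered correctly. Then $z^*\in(\alpha,\beta)$. By Lemma 4.3, the current value function agrees with the original term on this interval, up to a constant. Hence the slopes supplied by Algorithm 2 and its final report are correct. The same is clear for lists and interval terms.

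We maintain the following invariant in Step 2 of Algorithm 1: fixed nodes have their values in $y(\theta)$, and $y(\theta)$ restricts to the least solution of each component problem. It holds initially.

Since deviations are nonzero, one of the two cases of Lemma 3.1 applies to the chosen term. The conclusion holds for every sufficiently small $\eta>0$. For a probe $(t,+)$, it gives $z^*\le t$ or $z^*>t$. For a probe $(t,-)$, it gives $z^*<t$ or $z^*\ge t$. The answer is thus correct.

Replacing a term that is affine near $z^*$ preserves the invariant, by Lemma 4.1. Fixing $n$ at its correct value separates its component into independent problems. The one above $n$ retains the constraint of arc $n$ through the new interval term. An optimal solution of any one part, combined with $y(\theta)$ on the other parts, is optimal for the old component. So $y(\theta)$ is least on each part. Finally, a component with no active term has a linear objective, and (9) gives its least solution.

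Step 2 therefore finds $y(\theta)$ on the skeleton. By (7), Step 3 finds the remaining values.

If (3) has an optimum, Lemma 2.1 now shows that the primal output is optimal. By induction up the tree, $J_n$ is exactly the set of values of $\Pi_n$ that are compatible with (4) on $\mathcal T(n)$. Thus the dual algorithm succeeds exactly when $y$ is optimal, and it then returns a vector satisfying (4). $\square$

### Complexity

**Lemma 4.5** *Let $W_j$ be the mass of a bundle after $j$ rounds of Algorithm 2, taken to be zero once the search has ended. Then $\mathbb E\,W_j\le2^{-j}W_0$. The expected number of rounds is $O(\log(W_0+2))$.*

*Proof.* The number $z^*$ is determined by $\mathcal I$ and $\theta$, and all answers are correct. We may therefore analyze the search by itself and let it run to completion. Abandoning it early only saves work.

Condition on the state at the start of a round, and let $W$ be the current mass. Put $Z=0$ if the round finds $z^*$, and otherwise let $Z$ be the live weight in its reduction. By Lemma 4.2, every live item has an event point in the new interval $(\alpha,\beta)$.

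Consider the items whose first event point is at least $z^*$. Order them by that point, breaking ties in a fixed way. Let their weights be $w_1,w_2,\dots$, and put $s_k=(w_1+\dots+w_k)/W$. If any of the first $k$ items is drawn, then either the search ends or the first event point of item $k$ lies outside the new interval. The expected contribution of these event points to $Z$ is thus at most

$$\sum_kw_k(1-s_k)^{255}\le W\int_0^1(1-s)^{255}\,ds=\frac W{256}.$$

The same bound holds for first event points below $z^*$, and for second event points on either side. Hence $\mathbb E\,Z\le W/64$. By Lemma 4.3 and concavity, the expected new mass is at most $4\sqrt{W\cdot W/64}=W/2$.

Masses are integers, so round $j+1$ takes place with probability at most $\min\{1,2^{-j}W_0\}$. Summing over $j$ bounds the expected number of rounds. $\square$

**Lemma 4.6** *On a shallow instance of mass $W$, Solve takes expected time at most*

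$$\gamma^2\,2^{O(\log^*(W+2))}\,(W+1).$$

*With $K=0$ in place of (10), it is deterministic and takes $O\big(\gamma(W+1)\log^3(W+2)\big)$ time.*

*Proof.* We first describe how to answer a probe. At each unfixed node $n$, store the sum $P_n$ within its component and the increment given by (9). Also store the maximum and minimum of

$$m_i-(Y_{n(i)}-Y_n)$$

over the active terms at or below $n$ in that component, with terms attaining them. The candidates for these extremes come from the terms at $n$ and from its unfixed children. Keep them in two balanced search trees at $n$.

All these quantities depend only on the part of the component at or below $n$. Changing a probe, removing a term or fixing a node thus requires updates along one upward path. The depth is at most $\gamma L$, so such an update takes $O(\gamma L^2)$ time. The extreme deviations are read from the top node of the component. Initialization costs $O(L)$ per skeleton node and term. Detaching children and fixing whole components take linear time in total.

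A list has at most $W^2$ breakpoints, so it issues $O(L)$ probes. An interval term issues at most two, and each skeleton node creates at most one interval term. By Lemma 4.5, a bundle issues $O(L)$ probes in expectation.

If $K=0$, there are $O(W+1)$ nodes and terms. The time is $O(\gamma L^3(W+1))$, which proves the deterministic bound. When $W\le\gamma^7$, this is $O(\gamma^2(W+1))$.

Now let $K>0$. Non-root skeleton nodes at the same depth have disjoint branches, each of mass greater than $K$. The skeleton therefore has $O(\gamma LW/K)$ nodes. There are at most $W/K$ terms of mass greater than $K$. Each skeleton node accounts for at most one further bundle and one interval term. The expected time outside the bundle computations is consequently

$$O(W)+O\Big(\frac{\gamma LW}{K}\cdot L\cdot\gamma L^2\Big)=O(W).$$

Suppose that every call of mass $W'\le2K$ takes expected time at most $c(W'+1)$, where $c\ge1$. A round uses a bounded number of batches. By Lemma 4.5, the search and the final call for a bundle of mass $W_0$ take $O(cW_0)$ expected time. The bundle masses sum to at most $W$, so the whole call takes $O(cW)$ expected time. Each level of recursion thus multiplies the cost per unit of mass by at most an absolute constant.

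It remains to count the levels. If $L\le\gamma$, then $2K\le\gamma^7$, and the next level is the last. If $L>\gamma$, every call at the next level has

$$L'\le\lceil\log_2(2L^6+2)\rceil\le6\log_2L+3.$$

After $O(\log^*(W+2))$ such steps, $L$ is at most $\gamma$. The first bound follows. In particular, the algorithm terminates with probability one. $\square$

The next lemma uses the known balanced-tree implementation of dynamic programming [1, 3], with fast merging as in [4]. We include a proof for completeness.

**Lemma 4.7** *For a problem (5) with $k\ge2$ nodes and $O(1)$ breakpoints per node, all base-stock levels and the sorted breakpoints and slopes of $V_0$ can be found in $O(k\log k)$ time.*

*Proof.* Represent a function by its initial slope, its first breakpoint and a 2–3 tree. The leaves store the successive gaps between breakpoints and the jumps in slope. Internal nodes store the sums of both. Zero gaps and zero jumps are allowed until the final output.

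One search in $V_n$ finds $b_n$. If $b_n$ is finite, $Q_n$ is obtained by splitting the jump at slope zero, inserting a gap $u_n$ there, and moving the first breakpoint left by $u_n$. If $b_n$ is infinite, $Q_n$ is a translate of $V_n$. This step takes $O(\log k)$ time and adds at most one breakpoint.

To add functions with $j\le j'$ breakpoints, where $j\ge1$, insert the smaller sorted sequence into the larger tree in one downward and one upward pass. At height $i$, this visits $O(\min\{j,j'/2^i\})$ old nodes. The number of new nodes is bounded by a constant times the total number visited. The time is therefore $O(j\log(1+j'/j))$.

Charge $O(\log((j+j')/j))$ to each of the $j$ inserted breakpoints. The charges to one breakpoint telescope to $O(\log k)$, and there are $O(k)$ breakpoints. $\square$

**Theorem 4.8** *Let the costs in (2) be convex and piecewise linear, with at most a fixed number of pieces each. One can compute exact primal and dual optimal solutions, or determine that no optimal solution exists,*

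*(a) by a randomized algorithm in $O(N\log^*N+N\log H)$ expected time;*

*(b) by a deterministic algorithm in $O(N\log\log N+N\log H)$ time.*

*Here $H\le T$. On branching trees, including complete trees with at least two children per non-leaf node, the bounds are $O(N\log^*N)$ and $O(N\log\log N)$.*

*Proof.* Correctness is Theorem 4.4. The reformulations and the dual algorithm take $O(N)$ time. By Lemma 4.7, the dynamic programming takes $O(N\log r)$ time. If $r\ge N$, there is no other work, so assume $r<N$.

We bound the mass $W$ of the initial instance. For $s=r,2r,4r,\dots$, consider the non-root nodes with $s<|\mathcal T(n)|\le2s$. By Lemma 2.1, their heights are $O(H\log s)$. Nodes of equal height have disjoint subtrees. Hence there are $O(HN\log s/s)$ such nodes.

Each contributes $O(\sqrt s)$ through its arc, its own cost, and its possible group of at most $r$ nodes. The other groups, including those at the root, number $O(N/r)$ and have weight $O(\sqrt r)$ each. Summing over $s$ gives

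$$W+1=O\Big(\frac{HN\log r}{\sqrt r}\Big)=O\big(HNr^{-1/3}\big).$$

In particular, $W=O(N^2)$. Recall also that $\gamma=O(H)$.

For (a), Lemma 4.6 bounds the expected time of Solve by

$$O\big(H^3\,2^{c\log^*N}\,Nr^{-1/3}\big)$$

for some integer constant $c\ge1$. Choose $r=H^9\,2^{3c\log^*N}$. Then Solve takes $O(N)$ expected time, and $\log r=O(\log H+\log^*N)$.

For (b), run Solve with $K=0$. It takes $O(H^2Nr^{-1/3}\log^3N)$ time. Choose $r=(H\lceil\log_2N\rceil)^9$. Then Solve takes $O(N)$ time, and $\log r=O(\log H+\log\log N)$. $\square$

## 5 Concluding Remarks

Theorem 4.8 improves both running times of [9] on the trees analyzed there, and it allows capacities and convex costs. Both of its bounds are $o(N\log N)$ whenever $T=N^{o(1)}$. For a single scenario, $H$ is of order $N/\log N$, and the theorem gives only the known $O(N\log N)$ bound.

We report no computational experiments. The constants were chosen to keep the proofs short, and the gain is asymptotic. We have not proved a linear bound for the capacitated problem, and we leave open whether $O(N\log^*N)$ can be achieved deterministically on branching trees.
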